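# Pooling a stochastic intervention over many Markov time series: How many sites can be used when each has its own propensity score?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu and others (2021) estimate the effect of multiplying the odds of a heat alert by $\delta$, one county at a time, and then pool the counties. We ask how accurate a pooled estimate can be when every site has its own unknown propensity score. We consider $N$ independent sites observed for $T$ days, with bounded outcomes and no covariates. Treatment at each site is a stationary two-state Markov chain, and overlap is not assumed. The odds ratio $\delta\neq1$ and the duration of the intervention are fixed, and $T\ge C\log^2(NT)$.

First, if the mean outcome depends only on today's and yesterday's treatment, the minimax error for the average effect is, up to logarithmic factors,

$$
\frac1{\sqrt{NT}}+\frac1{TN^{\gamma}},\qquad \gamma=\min\Big\{\frac12,\ \frac2\pi\arcsin\sqrt{\min(\delta,1/\delta)}\Big\}.
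$$

The second term can therefore dominate only when $\delta$ lies outside $[1/2,2]$. Second, if the outcome may depend on treatment over a fixed window reaching back two or more days, the minimax error is $(NT)^{-1/2}+T^{-1}$ up to logarithmic factors, for every $\delta\ne1$. Finally, we construct estimators that attain both rates. They have error $O\{(NT)^{-1/2}\}$ when all switching probabilities exceed a constant times $\log(NT)/T$.

*Keywords:* Incidental parameters; Incremental propensity score; Minimax lower bound; Multi-site time series; Overlap.

## 1. Introduction

Heat alerts are issued on few days, and almost never on cool ones, so the overlap assumption of causal inference fails for them. Wu and others (2021) address this with a time series version of the incremental intervention of Kennedy (2019). It multiplies the odds of an alert by $\delta$, and its effect is identified without overlap. They apply a weighted estimator with estimated propensity scores to each of 2,837 counties, and combine the results by meta-analysis.

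Pooling raises three difficulties that a single series does not. First, estimating a propensity score from $T$ days leaves a bias of order $1/T$. Averaging over $N$ sites reduces the standard error to order $(NT)^{-1/2}$, but need not reduce this bias. Second, without overlap some sites have only one or two alert episodes, and their propensity scores cannot be estimated consistently. These scores cannot be ignored, because they enter the definition of the effect. Third, alerts persist, so the amount of information that a site provides about its propensity score is random and depends on that score.

The first difficulty is the incidental parameter problem of Neyman and Scott (1948). Corrections for panel data are given by Hahn and Newey (2004) and Dhaene and Weidner (2023). Blackwell and Yamauchi (2021) study weighting with fixed effects in the propensity score, and Browning and Carro (2014) study identification for heterogeneous binary Markov chains. Two works on causal effects are closest to ours. Lee and Weidner (2021) bound average treatment effects by pooling a few observations that share a propensity score. Zeng and others (2024) consider the average treatment effect from $n$ independent observations with a $d$-valued covariate. They obtain an upper bound of order $n^{-1/2}+d/n$ and a lower bound of order $n^{-1/2}+d/(n\log n)$. Lower bounds for incremental effects are given by Schindl and others (2024) and Huang and others (2026), for continuous exposures and independent observations. To our knowledge, no minimax rate is known for pooled incremental effects with site-specific treatment dynamics.

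We find this rate, up to logarithmic factors, when treatment is a stationary first-order Markov chain, there are no covariates, and $T\ge C\log^2(NT)$. It depends sharply on how long the treatment acts. With carryover of at most one day, the $1/T$ barrier can be lowered by a factor $N^{-\gamma}$ and no further. The exponent follows an arcsine formula and has a phase transition at $\delta=2$. With carryover of two days, no estimator lowers the barrier by more than a factor of order $\log N$.

Several of our tools come from other problems. The threshold at $\delta=2$ resembles the limit on extrapolation in Good and Toulmin (1956). The use of complex analysis follows work on population recovery (Moitra and Saks, 2013; Polyanskiy and others, 2017), and the duality between estimators and priors follows Polyanskiy and Wu (2019). Choosing a polynomial approximation by a pilot sample, and matching moments in lower bounds, are techniques of Jiao and others (2015) and Wu and Yang (2016).

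Section 2 gives the notation and an example. Section 3 defines the estimand and states the assumptions. Section 4 constructs the estimators, and Section 5 gives the lower bounds. Section 6 relates the results to the heat alert study, and Section 7 concludes. All proofs are in the Supplementary Materials that follow the references.

## 2. Set up

### 2.1 Mathematical Notations

Site $i\in\{1,\dots,N\}$ has binary treatments $W_{i,t}$ and outcomes $Y_{i,t}\in[0,1]$. We observe $W_{i,-1},\dots,W_{i,T}$ and $Y_{i,1},\dots,Y_{i,T}$. We drop the index $i$ when discussing one site, and write $\mathcal F_t$ for its history before the treatment on day $t$.

Multiplying the odds by $\delta$ turns a treatment probability $v$ into

$$
q(v)=\delta v\,u(v),\qquad\text{where}\quad u(v)=\frac1{1+(\delta-1)v}.
$$

Exchanging the two treatment labels replaces $\delta$ by $1/\delta$ and preserves all our assumptions. We therefore take $\delta>1$ in constructions and proofs. Then $u$ has its pole at $-r$, where $r=1/(\delta-1)$, and the exponent in the abstract is

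$$
\gamma=\min\Big\{\frac12,\ \frac2\pi\arcsin\delta^{-1/2}\Big\}=\min\Big\{\frac12,\ \frac2\pi\arctan\sqrt r\Big\}.
$$

Day $t$ is an *entry* if $(W_{t-1},W_t)=(0,1)$, an *exit* if this pair is $(1,0)$, and a *switch* in either case. We put $\ell=\log(NT)$. The positive constants $c$ and $C$ may change between occurrences. They depend only on $\delta$ and on the integers $t_0$ and $m$ introduced below.

### 2.2 Motivating Example

Consider a county whose record contains one alert episode. Let $p<1$ be the probability that an alert is renewed the next day. Ignoring the ends of the record, the only information about $p$ is the number $G$ of renewals, and $\Pr(G\ge k)=p^k$.

The effect of the intervention involves $u(p)=\sum_k(1-\delta)^kp^k$. The only candidate for an unbiased estimator is $\sum_{k\le G}(1-\delta)^k$, which is bounded when $1<\delta\le2$ and grows exponentially in $G$ when $\delta>2$. In the second case some bias must be accepted. More counties allow a larger variance in each county and hence a smaller bias. The exponent $\gamma$ describes this trade-off.

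## 3. Causal Estimand and Identification

### 3.1 Pooled Estimand

Fix a duration $t_0\ge0$, so that the intervention acts on days $t-t_0,\dots,t$. With $p_s=\Pr(W_s=1\mid\mathcal F_s)$, the weight of Wu and others (2021) is

$$
\Lambda_t=\prod_{s=t-t_0}^t\delta^{W_s}u(p_s).
$$

The effect at one site, relative to leaving the odds unchanged, and the pooled effect are

$$
\psi=E\{(\Lambda_t-1)Y_t\},\qquad \Psi=\frac1N\sum_{i=1}^N\psi_i .
$$

Under the assumptions below, $\psi$ does not depend on $t$.

Wu and others (2021) condition on the history before day $t-t_0$ and then average over days. Section S.7 shows that our three theorems also hold for that version of the estimand.

### 3.2 Assumptions and Identification

**Assumption 1 (Independent sites).** Different sites are independent. Each satisfies the consistency, non-anticipation, non-interference and sequential unconfoundedness conditions of Wu and others (2021).

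This assumption gives $\psi$ its causal meaning.

**Assumption 2 (Markov treatment).** At each site, $(W_t)$ is stationary. The probability $\Pr(W_t=1\mid\mathcal F_t)$ equals $x$ if $W_{t-1}=0$ and equals $p$ if $W_{t-1}=1$. The pair $(x,p)\in[0,1]^2$ is unknown and varies arbitrarily across sites.

No overlap is required. Put $y=1-p$ and $\pi_a=\Pr(W_t=a)$. Entries and exits both have probability

$$
\kappa=\pi_0x=\pi_1y\le\min(x,y).
$$

**Assumption 3 (Carryover of length $m$).** At each site, $E(Y_t\mid\mathcal F_t,W_t)=\mu(W_{t-m},\dots,W_t)$. The function $\mu$ is unknown and varies arbitrarily across sites.

The carryover $m$ is a property of the outcome, whereas the duration $t_0$ is chosen by the analyst. Let $\mathcal M_m$ be the model defined by Assumptions 1–3. Its minimax risk is

$$
\mathcal R_m=\inf_{\hat\Psi}\ \sup_{\mathcal M_m}\ \{E(\hat\Psi-\Psi)^2\}^{1/2}.
$$

Let $w$ be a binary word of length at least $\max(m+1,2)$. Define $\nu_w$ as the mean outcome at the end of $w$, multiplied by the probabilities of all transitions in $w$ other than its first switch. For example, when $m\le1$,

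$$
\nu_{01}=\mu_{01},\qquad\nu_{10}=\mu_{10},\qquad\nu_{11}=p\,\mu_{11},\qquad\nu_{00}=(1-x)\mu_{00}.
$$

**Proposition 1 (Representation).** *Suppose that Assumptions 1–3 hold and $\delta>1$. Put $h=\max(m,t_0+1)$. Then*

$$
\psi=\kappa\sum_{w\in\{0,1\}^{h+1}}\nu_w\,P_w\{u(x),u(p)\},\tag{1}
$$

*where the $P_w$ are polynomials of degree at most $t_0+1$ that depend only on $(\delta,t_0,m)$. If $m\le1$, a representation of the same form holds with the four words of length two, whatever the value of $t_0$.*

The proof is in Section S.1. The factor $\kappa$ shows that a site with few switches has a small effect, but this effect can still be of order $1/T$.

## 4. Estimation

### 4.1 Weighted Estimation

The direct approach replaces $(x,p)$ in $\Lambda_t$ by the site's empirical transition frequencies, and averages $(\hat\Lambda_t-1)Y_t$ over days. Its bias survives pooling even under ideal overlap.

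**Proposition 2 (Bias of the plug-in estimator).** *Let $\delta>1$ and $t_0=0$. Suppose that every site has $x=p=1/2$ and $Y_t=W_t$. For all $N$ and $T$, any average of the plug-in estimators with nonrandom weights has bias at most $-(\delta-1)/(4\delta^2T)$.*

The proof is in Section S.2. We now build a better estimator from two components. Put $n=\lfloor T/5\rfloor$, $\mathcal T=\{3n+1,\dots,4n\}$ and $K=\lceil C_0\ell\rceil$, where $C_0$ is a large constant.

### 4.2 Sites with Many Switches

Substituting $u(v)=\delta^{-1}\sum_{j\ge0}(1-1/\delta)^j(1-v)^j$ in (1) gives

$$
\psi=\kappa\sum_w\sum_{a,b\ge0}d_{wab}\,\nu_w(1-x)^a(1-p)^b,\qquad |d_{wab}|\le C\theta^{a+b},\tag{2}
$$

with known coefficients and a constant $\theta<1$.

Let $\sigma_1<\sigma_2<\cdots$ be the entries after day $3n$, and let $J$ be the number of them in $\mathcal T$. *Cycle* $l$ runs from day $\sigma_l$ to day $\sigma_{l+1}-1$. It consists of an alert run followed by a quiet run, which starts at the exit $\sigma_l'$. Let $A_l$ indicate that the alert run lasts exactly one day. Let $B_l$ indicate that the quiet run lasts at least two days. Their means are $1-p$ and $1-x$.

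For cycle $l$, place the word $w$ on the time axis as follows.

- If $w$ is constant, put its first letter on day $\sigma_l$ (all ones) or $\sigma'_l$ (all zeros).
- Otherwise, put its first switch on day $\sigma_l'$ if that switch is an exit, and on day $\sigma_{l+1}$ if it is an entry.

Let $V_l(w)$ be the outcome on the last day of the word if the treatments match the word, and zero otherwise. Define

$$
U_l(w,a,b)=V_l(w)\prod_{j=1}^aB_{l+h+j}\prod_{j=1}^bA_{l+h+j},\qquad
\tilde\psi=\frac1n\sum_{l=1}^J\sum_w\sum_{a,b\le K}d_{wab}U_l(w,a,b).
$$

If days $4n+1,\dots,5n$ contain at least $4K$ switches, then $\tilde\psi$ can be computed from the data, and we set $\hat\psi^{\rm many}=\tilde\psi$. Otherwise we set $\hat\psi^{\rm many}=0$.

### 4.3 Sites with Few Switches

Powers of $1-p$ require several episodes, but powers of $p$ can be estimated from a single one. We therefore approximate $u^k$ by a polynomial in $p$ whose coefficients are not too large.

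**Proposition 3 (Approximation).** *Let $\delta>1$, $0\le k\le t_0+1$ and $N,T\ge2$. There is a real polynomial $\sum_bf_bp^b$ of degree at most $C\ell^2$ such that*

$$
\sup_{0\le p\le1}\Big|\sum_bf_bp^b-u(p)^k\Big|\le C\ell^kN^{-\gamma},\qquad\sum_b|f_b|\le C\ell^{k+1}N^{1/2-\gamma}.
$$

The proof, in Section S.3, gives the polynomial explicitly.

Suppose that $m\le1$, and use the four-word form of (1). Replace each power of $u(p)$ by its polynomial from Proposition 3. Replace each power of $u(x)$ by its series in $1-x$, truncated at degree $K$. This gives known coefficients $c_{wab}$, with $a,b\le C\ell^2$, such that

$$
\Big|\psi-\kappa\sum_{w,a,b}c_{wab}\,\nu_w(1-x)^ap^b\Big|\le\kappa\varepsilon,\qquad\sum_{w,a,b}|c_{wab}|\le M,\tag{3}
$$

where $\varepsilon=C\ell^{t_0+1}N^{-\gamma}$ and $M=C\ell^{t_0+2}N^{1/2-\gamma}$.

Let $E_t(a,b)$ indicate $a+1$ zeros ending on day $t-1$, followed by $b+1$ ones. Let $E'_t(a,b)$ indicate $b+1$ ones ending on day $t-1$, followed by $a+1$ zeros. Put

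$$
\begin{aligned}
Z_t(01,a,b)&=E_t(a,b)\,Y_t, & Z_t(11,a,b)&=E_t(a,b+1)\,Y_{t+1},\\
Z_t(10,a,b)&=E'_t(a,b)\,Y_t, & Z_t(00,a,b)&=E_t(a+1,b)\,Y_{t-1},
\end{aligned}
$$

and define

$$
\hat\psi^{\rm few}=\frac1n\sum_{t\in\mathcal T}\sum_{w,a,b}c_{wab}Z_t(w,a,b).
$$

For $m\ge2$ we simply take $\hat\psi^{\rm few}=0$.

### 4.4 Pooled Estimation

Let $I$ indicate that days $1,\dots,n$ contain more than $33K$ switches. The site estimator and the pooled estimator are

$$
\hat\psi=I\hat\psi^{\rm many}+(1-I)\hat\psi^{\rm few},\qquad\hat\Psi=\frac1N\sum_{i=1}^N\hat\psi_i .
$$

**Theorem 1 (Upper bounds).** *Fix $\delta\ne1$, $t_0$ and $m$. Suppose that Assumptions 1–3 hold, $N\ge2$ and $T\ge C\ell^2$. Then the root mean squared error of $\hat\Psi$ is at most*

1. *$C\{(NT)^{-1/2}+\ell^{\,t_0+3}\,T^{-1}N^{-\gamma}\}$, if $m\le1$;*
2. *$C\{(NT)^{-1/2}+\ell/T\}$, if $m\ge2$;*
3. *$C(NT)^{-1/2}$, for any $m$, if every site has $\min(x,1-p)\ge C\ell/T$.*

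The proof is in Section S.4. Part 3 shows that a very small amount of overlap removes the second term. The next section shows that this term is otherwise unavoidable.

## 5. Lower Bounds for Multi-site Time Series

### 5.1 Any Carryover

**Theorem 2 (Arcsine lower bound).** *Fix $\delta\neq1$, $t_0\ge0$ and $m\ge0$. For $N\ge2$ and $T\ge\log N$,*

$$
\mathcal R_m\ge c\Big\{\frac1{\sqrt{NT}}+\frac{1}{TN^{\gamma}\log^2N}\Big\}.
$$

The proof is in Section S.5. The second term already arises when $Y_t=W_t$. It therefore limits even the estimation of how many additional alerts the intervention would cause.

The idea is that the expectation of any statistic is analytic in $p$, whereas $\psi$ has a pole at $p=-r$. For $\delta>2$ this pole lies inside the unit disc. The number $2\gamma$ is the harmonic measure of the unit circle, seen from the pole, in the disc slit along $[0,1]$.

### 5.2 Carryover of Two or More Days

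**Theorem 3 (Logarithmic gain at most).** *Fix $\delta\ne1$, $t_0\ge0$ and $m\ge2$. For $N\ge2$ and $T\ge C\log N$,*

$$
\mathcal R_m\ge c\Big\{\frac1{\sqrt{NT}}+\frac1{T\log N}\Big\}.
$$

The proof is in Section S.6. When $m\ge2$, the outcome after a one-day alert has its own mean. The episodes that reveal this mean all have the same length, so they do not reveal how it is associated with $p$ across sites.

Theorems 1–3 determine the minimax exponent.

**Corollary 1.** *Fix $\delta\ne1$, $t_0$, $m$ and $a>0$. Let $N=\lceil T^a\rceil$ and $T\to\infty$. Then*

$$
-\frac{\log\mathcal R_m}{\log T}\ \longrightarrow\
\begin{cases}
\min\{(1+a)/2,\ 1+\gamma a\}, & m\le1,\\
\min\{(1+a)/2,\ 1\}, & m\ge2.
\end{cases}
$$

## 6. Application

Table 1 evaluates Corollary 1. It shows how fast the number of sites may grow before the rate $(NT)^{-1/2}$ is lost by a power of $T$.

**Table 1.** Largest $a$ for which $N=T^a$ allows error $(NT)^{-1/2}T^{o(1)}$.

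| $\max(\delta,1/\delta)$ | $\gamma$ | $m\le1$ | $m\ge2$ |
|---|---|---|---|
| in $(1,2]$ | 1/2 | no limit | 1 |
| 3 | 0.392 | 4.62 | 1 |
| 4 | 1/3 | 3 | 1 |
| 10 | 0.205 | 1.69 | 1 |
| 100 | 0.064 | 1.15 | 1 |

The heat alert study has $N=2{,}837$ counties and eleven warm seasons, or $T=2{,}354$ days. It uses $t_0=2$ and odds ratios up to 10. It thus lies at $N\approx T$, where a bias of order $1/T$ is comparable to $(NT)^{-1/2}$.

Any model for these data that contains $\mathcal M_2$ is subject to Theorem 3. This includes models that add weather covariates or further lags to county-specific propensity scores. In such a model, adding counties cannot reduce the worst-case error below order $1/(T\log N)$. These are worst-case statements about rates, and we have not reanalysed the data.

## 7. Discussion

Incremental effects are identified without overlap, but pooling them over sites with unknown propensity scores has a cost when overlap fails. In the Markov model we have determined this cost up to logarithmic factors.

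The results have four limitations. First, the upper bounds need stationarity, first-order treatment dynamics, independent sites and the absence of covariates. Only the lower bounds pass automatically to larger models. Second, logarithmic gaps remain, and we have not determined the rate for series shorter than $C\log^2(NT)$. Third, the estimators are designed to attain rates, and their constants have not been tuned for practice.

Fourth, $\Psi$ averages over the observed sites with equal weights. If the sites are independent draws from a population and the target is the population mean of $\psi$, the upper bounds gain a term $N^{-1/2}$. The lower bounds remain valid, because the priors used to prove them are such populations.

---

# Supplementary Materials

Throughout, $\delta>1$. By Assumption 2, treatments after day $t$ are independent of $(\mathcal F_t,Y_t)$ given $W_t$. Hence

$$
E(Y_t\mid\mathcal F_t,W_t,W_{t+1},\dots)=\mu(W_{t-m},\dots,W_t).\tag{4}
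$$

We write $\lambda=1-x-y$ for the second eigenvalue of the chain.

## S.1 Proof of Proposition 1

Sum over the possible values $w$ of $(W_{t-h},\dots,W_t)$:

$$
\psi=\sum_w\Pr(w)\,\mu(w)\{\Lambda(w)-1\}.
$$

Each $\Lambda(w)$ is a monomial of degree $t_0+1$ in $u(x)$ and $u(p)$.

If $w$ is not constant, its first switch leaves the state in which $w$ starts. Therefore $\Pr(w)\mu(w)=\kappa\nu_w$, and we take $P_w=\Lambda(w)-1$.

If $w$ is all ones, then $\Pr(w)\mu(w)=\pi_1\nu_w$ and $\Lambda(w)=\{\delta u(p)\}^{t_0+1}$. Since $\delta u(p)-1=(\delta-1)y\,u(p)$,

$$
\pi_1\{\Lambda(w)-1\}=\kappa(\delta-1)u(p)\sum_{j=0}^{t_0}\{\delta u(p)\}^j .
$$

If $w$ is all zeros, the same argument applies with $u(x)-1=-(\delta-1)x\,u(x)$. This proves (1).

Now let $m\le1$. Put $q_0=q(x)$, $q_1=q(p)$ and

$$
\alpha=(\delta-1)(1-x)u(x)=\delta u(x)-1,\qquad\beta=(\delta-1)p\,u(p)=1-u(p).
$$

Let $\pi_a^{(j)}$ be the probability of state $a$ after $j$ intervened steps from stationarity. Because $q(v)-v=(\delta-1)v(1-v)u(v)$,

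$$
\pi_1^{(1)}-\pi_1=\pi_0(q_0-x)+\pi_1(q_1-p)=\kappa(\alpha+\beta).
$$

Each later increment is $q_1-q_0$ times the previous one, so

$$
\pi_1^{(j)}-\pi_1=\kappa(\alpha+\beta)\sum_{l<j}(q_1-q_0)^l .\tag{5}
$$

Put $\bar\mu_a=q_a\mu_{a1}+(1-q_a)\mu_{a0}$. Then $E(\Lambda_tY_t)=\sum_a\pi_a^{(t_0)}\bar\mu_a$, and

$$
\psi=\kappa\Big\{\alpha(\mu_{01}-\mu_{00})+\beta(\mu_{11}-\mu_{10})+(\alpha+\beta)(\bar\mu_1-\bar\mu_0)\sum_{l<t_0}(q_1-q_0)^l\Big\}.
$$

The quantities $\alpha,\beta,q_0,q_1$ are affine in $u(x)$ or $u(p)$, since $q(v)=\delta\{1-u(v)\}/(\delta-1)$. The mean $\mu_{11}$ appears only through $\beta\mu_{11}$ and $q_1\mu_{11}$, which are constant multiples of $u(p)\nu_{11}$. The mean $\mu_{00}$ appears only through $\alpha\mu_{00}$ and $(1-q_0)\mu_{00}$, which are constant multiples of $u(x)\nu_{00}$. This gives the four-word representation. ∎

## S.2 Proof of Proposition 2

Let $T_a$ count the days $t\in\{1,\dots,T\}$ with $W_{t-1}=a$, and let $\hat p_a$ be the fraction of them with $W_t=1$. Terms with $T_a=0$ are omitted. Put $\phi(v)=q(v)-v$. The plug-in estimator is $T^{-1}\sum_aT_a\phi(\hat p_a)$, and $\psi=\phi(1/2)$.

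The variable $D_a=T_a(\hat p_a-1/2)$ is a sum of martingale differences, with $ED_a=0$ and $ED_a^2=ET_a/4$. On $[0,1]$ we have $\phi''=-2\delta(\delta-1)u^3\le-2(\delta-1)/\delta^2$. Taylor's theorem and $T_a\le T$ give

$$
T_a\phi(\hat p_a)\le T_a\phi(1/2)+\phi'(1/2)D_a-\frac{\delta-1}{\delta^2}\,\frac{D_a^2}{T}.
$$

Take expectations, sum over $a$, and use $T_0+T_1=T$. ∎

## S.3 Proof of Proposition 3

The case $k=0$ is trivial. If $\delta<2$, the Taylor series of $u^k$ at zero has radius $r>1$, and truncating it at degree $C\ell$ suffices.

Suppose that $\delta\ge2$, so that $r\le1$ and $\gamma=(2/\pi)\arctan\sqrt r$. Put $\eta=c_0/\ell$ for a small constant $c_0$, and $R=1+3\eta$. Define

$$
F(z)=\cosh\Big\{\frac{2\log N}{\pi}\arctan\sqrt{-z/R}\Big\}.
$$

The expression is even in the square root, so $F$ is analytic for $|z|<R$ and has real Taylor coefficients. It has three properties.

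1. For $|z|<R$, we have $|F(z)|\le\sqrt N$. This holds because $|\operatorname{Re}\arctan\zeta|<\pi/4$ for $|\zeta|<1$.
2. For $z\in[0,1]$, we have $|F(z)|\le1$. This holds because the argument of $\cosh$ is then purely imaginary.
3. For $|z+r|\le\eta$, we have $|F(z)|\ge cN^\gamma$. Indeed, $|-z/R-r|\le4\eta$ there, and $\arctan\sqrt\zeta$ has bounded derivative near $\zeta=r$. For small $c_0$ the argument of $\cosh$ is thus within distance 1 of $\gamma\log N$. Now use $\operatorname{Re}\cosh(a+ib)=\cosh a\cos b$.

Let $Q$ be the principal part of $u^k/F$ at $-r$. We have $u^k=r^k(z+r)^{-k}$. By property 3 and Cauchy's estimates for $1/F$, the coefficient of $(z+r)^{-j}$ in $Q$ is at most $CN^{-\gamma}\eta^{-(k-j)}$ in absolute value. Hence

$$
|Q(z)|\le C\ell^kN^{-\gamma}\qquad\text{whenever }|z+r|\ge\eta .
$$

The function $f=u^k-FQ$ has a removable singularity at $-r$, so it is analytic for $|z|<R$. By property 2, $|f-u^k|\le C\ell^kN^{-\gamma}$ on $[0,1]$. By property 1, $|f|\le C\ell^kN^{1/2-\gamma}$ on the circle $|z|=1+2\eta$. The Taylor coefficients of $f$ are therefore real and satisfy

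$$
|f_b|\le C\ell^kN^{1/2-\gamma}(1+2\eta)^{-b}.
$$

Their absolute sum is at most $C\ell^{k+1}N^{1/2-\gamma}$. The part of this sum beyond a sufficiently large multiple of $\ell^2$ is at most $N^{-\gamma}$. Truncate the series there. ∎

To obtain (3), note that the series of $u(x)^j$ in powers of $1-x$ has nonnegative, geometrically decreasing coefficients that sum to one. Truncation at degree $K$ changes it by at most $N^{-1/2}$ when $C_0$ is large. Also $0\le\nu_w\le1$ and $0<u\le1$ on $[0,1]$.

## S.4 Proof of Theorem 1

Put $\rho=\min(x,y)$. For $m\le1$, take $\varepsilon$ and $M$ from (3). For $m\ge2$, take $\varepsilon=C$ and $M=1$. Choose $C_0$ so large that

$$
K\ge h+1,\qquad M^2e^{-K}+\theta^K\le(NT)^{-1}.
$$

The condition $T\ge C\ell^2$ ensures that $n\ge132K$. It also ensures that both component estimators use only days $2n,\dots,5n$.

**Step 1: counting switches.** Let $S$ be the number of switches in any $n$ consecutive days. Each day is a switch with conditional probability at least $\rho$. One of the two kinds of switch has conditional probability at most $\rho$ on each day, and the two kinds alternate. Hence, in stochastic order,

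$$
\mathrm{Bin}(n,\rho)\ \le\ S\ \le\ 1+2\,\mathrm{Bin}(n,\rho).\tag{6}
$$

Chernoff's bounds then give:

- if $n\rho\le8K$, then $\Pr(S>33K)\le e^{-K}$;
- if $n\rho\ge8K$, then $\Pr(S<4K)\le e^{-K}$;
- if $n\rho\ge66K$, then $\Pr(S\le33K)\le e^{-K}$.

**Step 2: many switches.** We show that if $n\rho\ge8K$, then

$$
|E\hat\psi^{\rm many}-\psi|\le\frac C{NT},\qquad E(\hat\psi^{\rm many}-\psi)^2\le\frac CT.\tag{7}
$$

Since $\rho>0$, all cycles are finite, and $\tilde\psi$ is well defined on the infinite path. Let $\mathcal H_l$ be the history up to and including the treatment on day $\sigma_l$. Given $\mathcal H_l$, the lengths of the current and later runs are independent geometric variables.

The probability that $w$ is matched is exactly the product of transition probabilities in $\nu_w$. The match depends only on cycles $l,\dots,l+h$, whereas the factors $A$ and $B$ in $U_l$ come from later cycles. With (4), this gives

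$$
E\{U_l(w,a,b)\mid\mathcal H_l\}=\bar U(w,a,b):=\nu_w(1-x)^a(1-p)^b .
$$

Moreover, $\{l\le J\}\in\mathcal H_l$. The variable $U_l\in[0,1]$ is $\mathcal H_{l+j+1}$-measurable, where $j=h+\max(a,b)$. Thus the terms $1\{l\le J\}(U_l-\bar U)$ have mean zero and are uncorrelated at distances greater than $j$. It follows that

$$
E\Big\{\sum_{l\le J}(U_l-\bar U)\Big\}^2\le(2j+1)EJ=(2j+1)n\kappa .
$$

The indicators of entry on two days at distance $d\ge1$ have covariance $-\kappa^2\lambda^{d-1}$. The partial sums of $\lambda^{d-1}$ are nonnegative because $\lambda\ge-1$. Hence $\operatorname{Var}J\le n\kappa$.

Put $H_K=\sum_w\sum_{a,b\le K}d_{wab}\bar U(w,a,b)$. Then

$$
\tilde\psi-\kappa H_K=H_K\Big(\frac Jn-\kappa\Big)+\frac1n\sum_w\sum_{a,b\le K}d_{wab}\sum_{l\le J}(U_l-\bar U).
$$

This has mean zero. By the triangle inequality and the geometric decay in (2), its $L^2$ norm is at most $Cn^{-1/2}$. Also $|\kappa H_K-\psi|\le C\theta^K$.

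Finally, $4K$ switches after day $4n$ include at least $K+h+1$ entries, which is enough to compute $\tilde\psi$. By Step 1, $\hat\psi^{\rm many}=\tilde\psi$ except with probability $e^{-K}$. Both are bounded by $C$, and (7) follows.

**Step 3: few switches.** We show that if $n\rho\le66K$, then

$$
|E\hat\psi^{\rm few}-\psi|\le\frac{C\ell\varepsilon}T,\qquad E(\hat\psi^{\rm few}-\psi)^2\le\frac{C\ell^2M^2}{T^2}.\tag{8}
$$

By (1), $|\psi|\le C\kappa\le C\ell/T$. This settles the case $m\ge2$.

For $m\le1$, stationarity and (4) give

$$
EZ_t(w,a,b)=\kappa\,\nu_w(1-x)^ap^b
$$

for each of the four words. By (3), the bias is at most $\kappa\varepsilon$. Every $Z_t$ lies in $[0,1]$ and vanishes unless day $t$ is a switch. Therefore $|\hat\psi^{\rm few}|\le MS/n$, where $S$ counts the switches in $\mathcal T$. By (6), $ES^2\le CK^2$, which proves (8).

**Step 4: combining the components.** Both components are always bounded by $CM$. There are three cases.

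If $n\rho\le8K$, then $I=0$ except with probability $e^{-K}$. So $\hat\psi$ satisfies (8) up to additional terms $C/(NT)$.

If $n\rho\ge66K$, then $I=1$ except with probability $e^{-K}$. So $\hat\psi$ satisfies (7).

If $8K<n\rho<66K$, both (7) and (8) hold. The mean squared error of $\hat\psi$ is at most the sum of the two bounds. For the bias, write

$$
E\hat\psi=\Pr(I=1)E\hat\psi^{\rm many}+\Pr(I=0)E\hat\psi^{\rm few}+\operatorname{Cov}(I,\hat\psi^{\rm many}-\hat\psi^{\rm few}).
$$

Here $\rho\le1/2$, so $|\lambda|\le1-\rho$. The indicator $I$ depends only on $W_0,\dots,W_n$. By (4), the conditional means of the two components given the treatment path depend only on $W_{2n},\dots,W_{5n}$. The covariance is therefore at most $CM|\lambda|^n\le CMe^{-8K}$ in absolute value.

In all three cases,

$$
|E\hat\psi-\psi|\le C\Big(\frac{\ell\varepsilon}T+\frac1{NT}\Big),\qquad\operatorname{Var}\hat\psi\le C\Big(\frac1T+\frac{\ell^2M^2}{T^2}\Big).
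$$

Since the sites are independent,

$$
\{E(\hat\Psi-\Psi)^2\}^{1/2}\le C\Big\{\frac1{\sqrt{NT}}+\frac\ell T\Big(\varepsilon+\frac M{\sqrt N}\Big)\Big\}.
$$

Substituting $\varepsilon$ and $M$ proves parts 1 and 2. Under the condition of part 3, every site has $n\rho\ge66K$, so only (7) is needed. ∎

## S.5 Proof of Theorem 2

We use the following form of Le Cam's method.

**Lemma S1.** *Let $\Pi_+$ and $\Pi_-$ be priors on the parameters of one site, with marginal laws $P_+$ and $P_-$ for its record. Suppose that the total variation distance between $P_+^{\otimes N}$ and $P_-^{\otimes N}$ is at most $1/5$. Suppose also that the prior means of $\psi$ differ by $d>0$, and that $|\psi|\le d\sqrt N/20$ under both priors. Then the minimax risk is at least $d/8$.*

*Proof.* Draw the sites independently from one of the priors. By Chebyshev's inequality, $\Psi$ is within $d/4$ of its prior mean with probability at least $0.96$. Any test between the priors has error probabilities summing to at least $4/5$. So under one prior, a given estimator is at least $d/2$ from the prior mean with probability at least $0.4$. Its error is then at least $d/4$ with probability at least $0.36$. ∎

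**The first term.** Give every site $x=p=1/2$. Given the treatments, let the $Y_t$ be independent Bernoulli variables with means $1/2+e(2W_t-1)$. Then $\Psi=e(\delta-1)/(\delta+1)$. The Kullback–Leibler divergence between $e=0$ and $e=c(NT)^{-1/2}$ is at most $Cc^2$. Le Cam's two-point bound gives $\mathcal R_m\ge c(NT)^{-1/2}$.

This proves the theorem if $\delta\le2$ or if $N$ is bounded. From now on $\delta>2$, so that $r<1$ and $\gamma<1/2$, and $N$ exceeds a large constant.

**Step 1: the submodel.** Put

$$
\eta=1/\log N,\qquad R=1-\eta,\qquad x=\eta^2/T,\qquad k=t_0+1 .
$$

Let $Y_t=W_t$ and $p\in[0,R]$. The record is then a path $w$ with $T+1$ transitions. Write $P_p(w)$ for its probability. This is a rational function of $p$ whose only possible pole is at $1+x$, so it extends to complex arguments $|z|\le R$.

By (5),

$$
\psi(z)=\frac{x(1-z)}{x+1-z}\,(\alpha+\beta)\sum_{l<k}(q_1-q_0)^l .
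$$

The first factor is at most $x$ in modulus on the disc, and at least $x/2$ at $z=-r$. The remaining factor is a polynomial of degree $k$ in $u(z)=r/(z+r)$. Its coefficients are bounded, and the leading one has modulus $\{\delta/(\delta-1)\}^{t_0}$. Hence $(z+r)^k\psi(z)$ is analytic on the disc, with modulus at most $Cx$ there and at least $cx$ at $z=-r$.

**Step 2: a bound in the disc.** We claim that

$$
\sum_w\frac{|P_z(w)|^2}{P_R(w)}\le C\qquad\text{for }|z|\le R.\tag{9}
$$

The sum equals $a^\top A^{T+1}(1,1)^\top$, where $a_j=|\pi_j(z)|^2/\pi_j(R)$ and

$$
A=\begin{pmatrix}1-x&x\\ |1-z|^2/\eta&|z|^2/R\end{pmatrix}.
$$

Let $v=(1,4/\eta^2)^\top$. Since $|1-z|^2\le4$ and $|z|^2/R\le1-\eta$, we have $Av\le(1+4/T)v$ coordinatewise. Since $|x+1-z|\ge|1-z|\ge\eta\ge x$, we have $a_0\le2$ and $a_1\le2x/\eta$. The sum is therefore at most

$$
\Big(2+\frac8{\eta T}\Big)\Big(1+\frac4T\Big)^{T+1}\le10e^8,
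$$

where we used $T\ge\log N$.

**Step 3: bias against variance.** For a real function $g$ of the path, let $\|g\|$ be its norm in $L^2(P_R)$, and put $B(g)=\sup_{0\le p\le R}|E_pg-\psi(p)|$. We claim that

$$
B(g)+N^{-1/2}\|g\|\ge cxN^{-\gamma}.\tag{10}
$$

We use the two-constants theorem (Ransford, 1995, Chapter 4) in the following form. Let $f$ be analytic near the disc $|z|\le R$, with $|f|\le M_1$ on $[0,R]$ and $|f|\le M_2$ on $|z|=R$. Then

$$
|f(-r)|\le M_1^{1-\omega}M_2^{\omega},\qquad\omega=\frac4\pi\arctan\sqrt{r/R}.
$$

The value of $\omega$ comes from the function $(4/\pi)\operatorname{Re}\arctan\sqrt{-z/R}$. It is bounded and harmonic on the slit disc, and its boundary values are 0 on the slit and 1 on the circle, apart from the point $R$.

Apply this to

$$
f(z)=(z+r)^k\Big\{\sum_wg(w)P_z(w)-\psi(z)\Big\}.
$$

We may take $M_1=CB(g)$. By (9) and the Cauchy–Schwarz inequality, we may take $M_2=C(\|g\|+x)$. By Step 1, $|f(-r)|\ge cx$. Therefore

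$$
cxN^{-\omega/2}\le B(g)^{1-\omega}\{N^{-1/2}(\|g\|+x)\}^\omega\le B(g)+N^{-1/2}\|g\|+N^{-1/2}x .
$$

Now $\omega/2\le\gamma+C\eta$, so $N^{-\omega/2}\ge cN^{-\gamma}$. Since $\gamma<1/2$, the last term on the right is negligible for large $N$. This proves (10).

**Step 4: the priors.** For continuous $\phi$ on $[0,R]$, define the seminorm

$$
\|\phi\|_*=\inf_g\Big\{\sup_{0\le p\le R}|\phi(p)-E_pg|+N^{-1/2}\|g\|\Big\}.
$$

It is at most the supremum norm, and $\|\psi\|_*\ge cxN^{-\gamma}$ by (10). The Hahn–Banach and Riesz theorems give a signed measure $\sigma$ of total variation at most one such that

$$
\int\psi\,d\sigma=\|\psi\|_*,\qquad\Big|\int E_pg\,d\sigma(p)\Big|\le N^{-1/2}\|g\|\quad\text{for all }g .
$$

The second property is equivalent to

$$
\sum_w\frac{\{\int P_p(w)\,d\sigma(p)\}^2}{P_R(w)}\le\frac1N.\tag{11}
$$

Taking $g=1$ shows that the total mass of $\sigma$ is at most $N^{-1/2}$ in absolute value. Subtract this mass at the point $R$. The resulting measure $\sigma'$ has mass zero and total variation at most two. It still satisfies (11), whose left side decreases by the square of the subtracted mass. Since $|\psi(R)|\le Cx$, we still have $\int\psi\,d\sigma'\ge cxN^{-\gamma}$.

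Let $\sigma'_+$ and $\sigma'_-$ be the positive and negative parts of $\sigma'$. They have the same mass, which is at most one. Form $\Pi_\pm$ from $\sigma'_\pm/4$ by placing the remaining probability at $R$. Then $P_-\ge\frac34P_R$, and (11) gives $\chi^2(P_+,P_-)\le1/(12N)$. The $N$-fold products thus have total variation distance at most $\frac12(e^{1/12}-1)^{1/2}<1/5$.

The prior means of $\psi$ differ by $d\ge cxN^{-\gamma}$. For large $N$ we have $|\psi|\le Cx\le d\sqrt N/20$. Lemma S1 gives

$$
\mathcal R_m\ge cxN^{-\gamma}=\frac{c}{TN^\gamma\log^2N}.\qquad∎
$$

## S.6 Proof of Theorem 3

The first term follows from Theorem 2, which also covers bounded $N$. Let $N$ be large.

**Step 1: the submodel.** Set $Y_t=0$ unless $(W_{t-2},W_{t-1},W_t)=(0,1,0)$. On days with this pattern, let $Y_t$ be an independent Bernoulli variable with mean $\mu$. Let $\Delta$ be the signed measure on pairs $(p,\mu)$ with

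- mass $+1/4$ at $(0,1/2)$ and at $(1/2,0)$;
- mass $-1/4$ at $(0,0)$ and at $(1/2,1)$.

It annihilates every function of $p$ alone, and it annihilates $y\mu$. On the other hand,

$$
\int y\mu\,u(p)\,d\Delta=\frac{u(0)-u(1/2)}8=\frac{\delta-1}{8(\delta+1)}.\tag{12}
$$

Put

$$
D=\lceil\log N\rceil,\qquad x_0=\frac D{2T},\qquad x_1=e^{-3}x_0,\qquad x_*=\min(1/4,\,r/2).
$$

The condition $T\ge C\log N$ ensures that $x_0\le x_*$.

Markov's inequality states that a real polynomial $P$ of degree at most $D$ satisfies $|P'(0)|\le(2D^2/x_1)\sup_{[0,x_1]}|P|$ (DeVore and Lorentz, 1993, Chapter 4). So the function $x$ has uniform distance at least $x_1/(2D^2)$ on $[0,x_1]$ from the span of $1,x^2,\dots,x^D$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $[0,x_1]$, of total variation one, that annihilates this span and satisfies

$$
\int x\,d\sigma\ge\frac{x_1}{2D^2}.
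$$

The product $\sigma\otimes\Delta$ has mass zero and total variation one. Let $\Pi_\pm$ be twice its positive and negative parts.

**Step 2: the records are nearly indistinguishable.** Let $P_x(o)$ be the probability of a record $o$, with $(p,\mu)$ in the support of $\Delta$. Since $y\ge1/2$, it is analytic for complex $|x|\le x_0$. On this disc,

$$
\sum_o|P_x(o)|\le\frac{y+|x|}{y-|x|}\,(1+2x_0)^{T+1}\le5e^D .
$$

Write $P_x(o)=\sum_jc_j(o)x^j$. Cauchy's formula gives $\sum_o|c_j(o)|\le5e^Dx_0^{-j}$.

Each alert run contributes a factor $x$. This includes an initial run, through $\pi_1=x/(x+y)$. So $c_1(o)$ vanishes for records with two or more runs. For any other record, $c_1(o)$ is a function of $p$ alone, unless the record contains the pattern $010$. In that case it equals $y\mu$ or $y-y\mu$.

Thus $\Delta$ annihilates $c_1(o)$, while $\sigma$ annihilates the terms with $j=0,2,\dots,D$. It follows that

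$$
\sum_o\Big|\int P_x(o)\,d(\sigma\otimes\Delta)\Big|\le5e^D\sum_{j>D}e^{-3j}\le N^{-2}.
$$

The total variation distance between $P_+^{\otimes N}$ and $P_-^{\otimes N}$ is at most $1/N$.

**Step 3: the effects are separated.** In this submodel,

$$
\psi=\begin{cases}
\mu\,\pi_0xy\{u(p)-1\}, & t_0=0,\\[2pt]
\mu\{\pi_0^{(t_0-1)}q(x)\,y\,u(p)-\pi_0xy\}, & t_0\ge1.
\end{cases}
$$

As a function of $x$, this is analytic and bounded by $C$ for $|x|\le x_*$, and it vanishes at zero. Its linear coefficient is $y\mu\{\delta'u(p)-1\}$, where $\delta'=1$ if $t_0=0$ and $\delta'=\delta$ otherwise.

By (12), the linear term contributes at least $cx_1/D^2$ to $\int\psi\,d(\sigma\otimes\Delta)$. The terms of degrees $2,\dots,D$ contribute nothing. The remaining terms contribute at most $C(x_1/x_*)^{D+1}\le Cx_1e^{-3D}$.

For large $N$, the prior means therefore differ by

$$
d\ge\frac{cx_1}{D^2}\ge\frac c{T\log N}.
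$$

Also $|\psi|\le Cx_1\le d\sqrt N/20$. Lemma S1 completes the proof. ∎

## S.7 The Estimand on the Observed Treatment Path

Put $e_t=E\{(\Lambda_t-1)Y_t\mid\mathcal F_{t-t_0}\}$. The pooled estimand on the observed treatment path is the average $\Psi^{\rm obs}$ of $e_{i,t}$ over all sites and over days $t_0+1,\dots,T$. Its mean is $\Psi$. We show that

$$
E(\Psi^{\rm obs}-\Psi)^2\le\frac C{NT}.\tag{13}
$$

Let $g=1-|\lambda|=\min(x+y,\,2-x-y)$. Both $x(1-x)$ and $p(1-p)$ are at most $g$. Telescoping the product $\Lambda_t$ gives

$$
|e_t|\le E(|\Lambda_t-1|\mid\mathcal F_{t-t_0})\le2(t_0+1)\max_{v\in\{x,p\}}|q(v)-v|\le Cg .
$$

The variable $e_t$ is a fixed function of the $h$ treatments preceding day $t-t_0$. Hence $|\operatorname{Cov}(e_t,e_{t+j})|\le Cg^2(1-g)^{j-h}$ for $j\ge h$. The covariances over all lags have absolute sum at most $C$, and independence of the sites gives (13).

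Theorem 1 holds for $\Psi^{\rm obs}$ by (13) and the triangle inequality.

For the lower bounds, let $\mathcal R_m^{\rm obs}$ be the minimax risk for $\Psi^{\rm obs}$. In the two-point example of Section S.5 we have $\Psi^{\rm obs}=\Psi$, so $\mathcal R^{\rm obs}_m\ge c(NT)^{-1/2}$. By (13), $\mathcal R_m\le\mathcal R_m^{\rm obs}+C(NT)^{-1/2}\le C\mathcal R_m^{\rm obs}$. Thus Theorems 2 and 3 hold for $\Psi^{\rm obs}$ as well. ∎
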